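# Calibrating small noise when the latent density is unknown: real zeros and latent echoes

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr found the sharp rates for calibrating the scale of a small additive noise against a known bounded latent density. We determine what remains when that density is unknown. It has known endpoint powers, the smaller being $r$, and an unknown $C^\gamma$ weight with $\gamma>r$. The noise has size $b$ and a known smooth centered shape with uniform exterior. With $N$ observations, put $M=Nb^r$ and assume $r<4$ or $M\ge b^{-2\gamma}$.

The rates faster than $M^{-1/2}$ survive if the latent support is known, and otherwise give way to cusp rates. The root rate $M^{-1/2}$ survives if the noise characteristic function has a nonreal zero, as it does for every asymmetric shape in this class. If all zeros are real and simple, as for uniform noise, we prove that the root rate fails once $M\gg b^{-2\gamma}$. For unequal endpoint powers the minimax risk then passes through a nonparametric regime and returns to a root rate, with effective sample size $Nb^{2r}$. For uniform noise and equal odd powers it never returns. With known support and $r>1$, the threshold $M\asymp b^{-2\gamma}$ is also exact when the noise interior is unknown.

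## Contents

1. Introduction
2. Sharp scale calibration with an unknown latent density
3. Upper bounds from frontiers, cusps and zeros
4. Matching lower bounds from latent echoes

## 1 Introduction

The calibration rates of Schubr [1, Sections 3–4] come from a moving frontier, an interior cusp and a regular measurement in the boundary layer. All are proved for an exactly known latent density. This paper shows how far that assumption can be removed.

A change of noise scale can be absorbed by a change in the latent density, but the correction needs another correction one noise width deeper, and so on. We call the result an *echo*. Its frequencies are the zeros of the noise characteristic function. If they are real and simple, the echo has bounded amplitude and can be faded out across the bulk, which makes the root rate of [1] unattainable in large samples. A nonreal zero instead gives an estimating equation that retains this rate.

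Section 2 states the rates and relates the zeros to the symmetry of the noise. Section 3 constructs the estimators, and Section 4 proves the lower bounds.

## 2 Sharp scale calibration with an unknown latent density

We first take the noise shape as known and obtain matching bounds, with and without knowledge of the latent support. We then return to the unknown noise interior of [1].

### 2.1 Model and results

The data are $N$ independent copies of $Y=X+baZ$, with $X$ and $Z$ independent. The number $b>0$ is known, and the target $a$ lies in $[a_-,a_+]$, where $0<a_-<a_+$. The noise has mean zero and a known strictly positive density $1/2+u$ on $[-1,1]$. Here $u$ is smooth and supported in $[-s_*,s_*]$, with $0<s_*<1$. Write $\varphi(\xi)=\mathbb E e^{i\xi Z}$, an entire function.

Fix $r_-,r_+>0$, put $r=\min(r_-,r_+)$, and fix an integer $\gamma>r$. The unknown latent density is
$$g(x)=w(x)(x-L)^{r_--1}(U-x)^{r_+-1}\quad(L<x<U),\qquad w\ge 1/B,\quad \|w\|_{C^\gamma[L,U]}\le B,$$
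where $B$ is a sufficiently large fixed constant. *Known support* means $[L,U]=[0,1]$. *Unknown support* allows every interval with $1/B\le U-L\le B$. Set
$$M=Nb^r,\qquad
(\nu,\kappa)=\begin{cases}(r+1,\ 2\gamma+r+1),&\text{known support},\\ (2r+1,\ 2\gamma+3),&\text{unknown support},\end{cases}
\qquad h=\min\{1,(Mb^{2\gamma})^{-1/\kappa}\}.$$
All orders are uniform over $b\le b_0$ and $M\ge M_0$. These thresholds and all constants may depend on $a_\pm,r_\pm,\gamma,B,s_*$ and the noise shape or class.

**Theorem 2.1.** *Suppose $r<4$ or $M\ge b^{-2\gamma}$. The minimax mean absolute error and the minimax root mean squared error for $a$ have the following common order.*

*(a) If $\nu<2$ it is $M^{-1/\nu}$. If $\nu=2$ it is $(M\log M)^{-1/2}$.*

*(b) If $\nu>2$ and $\varphi$ has a nonreal zero, it is $M^{-1/2}$.*

*(c) If $\nu>2$, all zeros of $\varphi$ are real and simple, and $r_-\ne r_+$, it is*
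$$\big(Mh^{\nu-2}+Nb^{2r}\big)^{-1/2}.$$
*The lower bound also holds when $r_-=r_+$.*

*(d) If $\nu>2$, the noise is uniform and $r_-=r_+$, the order is that of (c) unless $r$ is an odd integer. For odd $r$ it is $(Mh^{\nu-2})^{-1/2}$.*

**Proposition 2.2.** *If $u$ is not even, then $\varphi$ has a nonreal zero. If $u$ is even and $\|u'\|_1<1$, then all zeros of $\varphi$ are real and simple.*

Thus near the uniform law, symmetry alone decides whether the root rate survives. For an example, take unknown support, uniform noise, $r_-=1$, $r_+=2$ and $\gamma=2$. The minimax rate is
$$\begin{cases}(Nb)^{-1/2},&N\le b^{-5},\\ N^{-3/7}b^{-1/7},&b^{-5}\le N\le b^{-12},\\ (Nb^2)^{-1/2},&N\ge b^{-12}.\end{cases}$$
With any fixed asymmetric $u$, however small, the first formula holds throughout. With uniform noise and a jump at both latent endpoints, the second formula holds for all $N\ge b^{-5}$.

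In [1, Section 3.1] the function $u$ is unknown. It has mass zero, is supported in $[-s_*,s_*]$, and satisfies a Sobolev bound and density bounds with slack at $u=0$. Its mean is not prescribed. For known $g$ with smooth weight, [1, Theorem 3.1] gives the orders $M^{-1/(r+1)}$, $(M\log M)^{-1/2}$ and $M^{-1/2}$ for $r<1$, $r=1$ and $r>1$ respectively.

**Theorem 2.3.** *Let $u$ range over that class and let $g$ be unknown with known support. For $r\le1$ the orders of [1, Theorem 3.1] are unchanged. For $r>1$ both minimax errors lie between*
$$c\,(Mh^{r-1}+Nb^{2r})^{-1/2}\qquad\text{and}\qquad C\,(Mh^{r-1})^{-1/2}.$$
*In particular, as $b\to0$ and $M\to\infty$, the order $M^{-1/2}$ is retained if and only if $Mb^{2\gamma}$ stays bounded. The upper bound is sharp when $h^{r-1}\ge b^r$, and for all $M$ when $r_-=r_+$ is an odd integer.*

We do not settle the range $h^{\nu-2}<b^r$ in the remaining cases of Theorem 2.3, or for equal powers and nonuniform noise with only real zeros. We also leave open the borderline case in which all zeros are real and some are multiple.

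The closest earlier work is [1], from which we take the frontier and cusp analysis, the dyadic search, and the use of moment matching. The exponents in (a) are those of Smith [2] and Prakasa Rao [3]. Matias [4] and Butucea and Matias [5] estimate a noise level under an unknown signal law, for noise with an exponentially decaying transform.

Reading a blur width from spectral zeros is classical in image processing [6, 7]. One-sided inversion of a uniform convolution appears in Groeneboom and Jongbloed [8], and for more general known errors with zeros in Belomestny and Goldenshluger [9]. Our intermediate exponent for unknown support has the form found for indirect change points by Goldenshluger, Tsybakov and Zeevi [10], who also locate a singularity as the zero of a probe. Transforms with only real zeros were studied by Pólya [11] and, in connection with the Lee–Yang property, by Newman [12]. The contribution here is the dependence of the minimax calibration rate on this property, and in particular the lower bound.

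### 2.2 Zeros of the noise transform

Let $f$ be the density of $(Z+1)/2$. Then $f=1+v$ on $[0,1]$, with $v$ smooth and supported in $[\delta,1-\delta]$, where $\delta=(1-s_*)/2$. Put
$$F(z)=\int e^{-zx}f(x)\,dx=e^{-z/2}\varphi(iz/2).$$
Real zeros of $\varphi$ correspond to imaginary zeros of $F$. Integration by parts gives
$$zF(z)=1-e^{-z}+O\big(|z|^{-2}(1+|e^{-z}|)\big).\tag{1}$$
Outside the unit discs centered at the points $2\pi ij$, $j\in\mathbb Z$, we have $|1-e^{-z}|\ge c(1+|e^{-z}|)$. By Rouché's theorem the large zeros of $F$ are simple, with one in each disc, and they approach the centers. At these zeros $|F'(z)|\asymp1/|z|$. Also $|zF(z)|\ge c$ on the large circles $|z|=(2j+1)\pi$.

Suppose $F$ has no zero in $\Re z>0$. The transform $e^{-z}F(-z)$ of $f(1-x)$ has the same modulus as $F$ on the imaginary axis. Hence $R(z)=e^{-z}F(-z)/F(z)$ is holomorphic on the closed right half-plane and has modulus one on its boundary. By (1), $R=1+O(|z|^{-2})$ on the right halves of the large circles. The maximum principle gives $|R|\le1$.

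Harnack's inequality now gives $\Re(1-R(x))\ge x^{-1}\Re(1-R(1))$ for $x\ge1$. Letting $x=(2j+1)\pi\to\infty$ shows that $R(1)=1$, so $R\equiv1$. Thus $u$ is even, and $F$ has no zero in $\Re z<0$ either. This proves the first part of Proposition 2.2. It also proves that **if $\varphi$ has a nonreal zero, then $F$ has a zero with positive real part**.

For even $u$,
$$\xi\varphi(\xi)=\sin\xi-\int u'(z)\sin(\xi z)\,dz.$$
The integral has modulus at most $\|u'\|_1\cosh\Im\xi$. If $\|u'\|_1<1$, this is less than $|\sin\xi|$ on the lines $\Re\xi=(j+\frac12)\pi$ and for large $|\Im\xi|$. Each strip between consecutive lines therefore contains exactly one zero, counted with multiplicity. It is real by conjugation symmetry. This finishes Proposition 2.2.

## 3 Upper bounds from frontiers, cusps and zeros

With known support we locate the frontier. With unknown support we measure its distance from the cusp, using the fact that the two singularities cancel when superposed. Zeros of $F$ supply two further estimators that have no smoothing bias.

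### 3.1 Local densities and two elementary bounds

Reflect the data if necessary so that $r=r_-$. Split the sample into three comparable portions, and clip every final estimate to the bracket. Put
$$V=Y/b,\qquad A=2a,\qquad \tau=L/b-a,\qquad G(y)=b^{-r}\Pr(X\le L+by).$$
For $0<by\le1/(2B)$ we have $G'(y)=y^{r-1}W(by)$, where $W$ is bounded in $C^\gamma$ and bounded away from zero. The density of $V$ is $b^rq$, where
$$Aq(\tau+y)=G(y)-G(y-A)+\int G(y-Az)v'(z)\,dz.\tag{2}$$
The frontier is at $\tau$ and the cusp is at $\tau+A$. For $y\le\delta A$ the right side equals $G(y)$, whatever the noise interior. The minimum $\hat\tau$ of the first portion thus satisfies
$$\hat\tau\ge\tau,\qquad \Pr(\hat\tau-\tau>t)\le\exp(-cMt^{r+1})\quad(0<t\le1).\tag{3}$$

Suppose $s(t_0)=0$ and $|s(t)|\ge c|t-t_0|$ on a compact interval $I$ containing $t_0$. Any minimizer $\hat t$ of $|S|$ on $I$ then satisfies
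$$|\hat t-t_0|\le 2c^{-1}\sup_I|S-s|.\tag{4}$$

Next let $\mathbb P$ be the empirical measure of a portion. Suppose kernels $k_t$ satisfy $|k_t|+|I|\,|\partial_tk_t|\le k^*\le C$, with $\mathbb E k^*(V)^2\le b^rm$ and $Mm\ge c$. Then
$$\Big\|\sup_{t\in I}|b^{-r}(\mathbb P-\mathbb E)k_t|\Big\|_{L^4}\le C\sqrt{m/M}.\tag{5}$$
Indeed, the supremum is at most one value plus the integral of the absolute derivative. The fourth moment of a centered sample mean bounds the fourth moment of each term by $C(m^2/M^2+m/M^3)$.

Finally, put $\beta=\gamma+1$ for known support and $\beta=\gamma+2-r$ for unknown support. The definition of $h$ gives
$$b^\gamma h^\beta\le(Mh^{\nu-2})^{-1/2},\quad\text{with equality when }M\ge b^{-2\gamma}.\tag{6}$$

### 3.2 The frontier with known support

Here $a=-\tau$. For $r<1$, integrating (3) gives the rate $M^{-1/(r+1)}$.

For $r\ge1$ choose $\psi\in C_c^\infty(1,2)$ with $\int\psi y^{r-1}\,dy=1$ and $\int\psi y^{r+j}\,dy=0$ for $0\le j<\gamma$. Fix $\ell_0\le\min(1,\delta a_-/3)$. For $\ell\le\ell_0$ set
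$$S_\ell(t)=(b\ell)^{-r}\,\mathbb P\,\psi((V-t)/\ell).$$
For $|t-\tau|\le2\epsilon\ell$ its mean is
$$\ell^{1-r}A^{-1}\int\psi(y)G(\ell y+t-\tau)\,dy.$$
If $\epsilon$ and $b$ are small, the derivative of this mean is at least $c$. Its value at $\tau$ is $O(b^\gamma\ell^{\gamma+1})$, by Taylor expansion of $W$.

Minimize $|S_\ell|$ over $|t-\hat\tau|\le\epsilon\ell$. Use (4), and apply (5) with $m\asymp\ell^{r+1}$. The mean squared error is at most
$$C\big\{b^{2\gamma}\ell^{2\gamma+2}+(M\ell^{r-1})^{-1}+\exp(-cM\ell^{r+1})\big\}.$$
For $r>1$ take $\ell=\ell_0h$. Since $h\ge M^{-1/\kappa}$, the last term is negligible, and (6) gives the rate $(Mh^{r-1})^{-1/2}$.

For $r=1$, average $S_\ell$ over the $n\asymp\log M$ dyadic bandwidths between $\ell_f\asymp M^{-0.4}$ and $M^{-0.3}$, and search within $\epsilon\ell_f$ of $\hat\tau$. The averaged mean still has derivative at least $c$, and its value at $\tau$ is $O(M^{-0.6})$. At $t=\tau$ the kernels have disjoint supports, so the average has variance $O(1/(nM))$.

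By integrating its derivative, the centered $S_\ell$ oscillates on $|t-\tau|\le2\epsilon\ell_f$ by at most $C(\ell_f/\ell)M^{-1/2}$ in $L^2$. These bounds sum to $O(M^{-1/2})$, so the average oscillates by $O(n^{-1}M^{-1/2})$. Now (3) and (4) give the rate $(M\log M)^{-1/2}$.

This subsection used only the noise exterior. It therefore also proves the upper bounds of Theorem 2.3.

### 3.3 A pilot from the Laplace transform

For the rest of Section 3, condition on the first portion and subtract $\hat\tau$ from the data. Outside an event of probability $e^{-cM}$ we then have $-1\le\tau\le0$. Taylor expansion of $W$ gives, uniformly on compact subsets of $\Re z>0$,
$$Q(z):=b^{-r}\mathbb Ee^{-zV}=e^{-z\tau}F(Az)\Big\{\sum_{j<\gamma}c_jz^{-r-j}+O(b^\gamma)\Big\},\tag{7}$$
where $c_j=\Gamma(r+j)b^jW^{(j)}(0)/j!$. The vector $\vartheta=(A,\tau,c_0,\dots,c_{\gamma-1})$ lies in a fixed compact box on which $c_0>0$.

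Let $Q_\vartheta$ denote (7) without its remainder. Then
$$z^{r+\gamma-1}Q_\vartheta(z)=e^{-z\tau}F(Az)P(z),$$
with $P$ a polynomial of exact degree $\gamma-1$. The smooth map $\vartheta\mapsto Q_\vartheta\in L^2[1,2]$ is injective. Indeed, by analytic continuation the spacing of the large zeros determines $A$, and then $e^{-z\tau}P(z)$ determines the other parameters.

Its differential is also injective. A null direction satisfies
$$\dot A\,zF'(Az)P(z)+F(Az)\{\dot P(z)-\dot\tau zP(z)\}\equiv0.$$
Evaluating at a large zero of $F(A\,\cdot)$ gives $\dot A=0$. Comparing degrees then gives $\dot\tau=0$ and $\dot P=0$. By compactness, the inverse map is Lipschitz.

Fit $Q_\vartheta$ in $L^2[1,2]$ to the empirical version of $Q$ from the second portion. By (7) and the fourth-moment bound behind (5), the minimizer satisfies
$$|\hat\vartheta-\vartheta|\le C_0b^\gamma+\eta,\qquad \mathbb E\eta^4\le CM^{-2}.\tag{8}$$
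The statistics below use the third portion.

### 3.4 Matching the cusp to the frontier

Let the support be unknown. For $|y|\le\delta a_-$, formula (2) gives
$$q(\tau+y)+q(\tau+A+y)=\Lambda(\tau+A+y),$$
where
$$\Lambda(x)=A^{-1}\Big\{G(x-\tau)+\int G(x-\tau-Az)v'(z)\,dz\Big\}.$$
In this window every argument of $G$ in $\Lambda$ is bounded away from zero. Replacing $W$ by its Taylor polynomial gives a function $\Lambda_\vartheta$ that is smooth in $\vartheta$ and differs from $\Lambda$ by $O(b^\gamma)$ in $C^{\gamma+1}$.

Restrict to the event that $\eta$ is below a small constant. Its complement has probability $O(M^{-2})$. On this event,
$$\|\Lambda-\Lambda_{\hat\vartheta}\|_{C^{\gamma+1}}\le C(b^\gamma+\eta).$$

Choose $\psi\in C_c^\infty(-2,2)$ that annihilates polynomials of degree at most $\gamma$ and has $\int_0^\infty\psi y^{r-1}\,dy=1$. For $\ell\le\ell_0$ put
$$S_\ell(t)=\ell^{-r}\Big\{b^{-r}\mathbb P\big[\psi(V/\ell)+\psi((V-t)/\ell)\big]-\int\psi((x-t)/\ell)\Lambda_{\hat\vartheta}(x)\,dx\Big\}.$$
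If $|\tau|\le\epsilon\ell$ and $|t-A|\le2\epsilon\ell$, its conditional mean is $s_\ell(t)+O((b^\gamma+\eta)\ell^\beta)$, where
$$s_\ell(t)=\ell^{-r}\int\psi(x/\ell)\{q(x)-q(x+t-A)\}\,dx.$$
We have $s_\ell(A)=0$, and $s_\ell'\le-c$ on this range if $\epsilon$ and $b$ are small. Let $\Delta_\ell$ be the largest deviation of $S_\ell$ from its conditional mean on the range. By (5) with $m\asymp\ell$,
$$\|\Delta_\ell\|_{L^4}\le C\ell\,(M\ell^{2r+1})^{-1/2}.$$

Start from the pilot $\hat A$ and use bandwidths $\ell_0,\ell_0/2,\dots,\ell_f$, with $M\ell_f^{2r+1}\ge c$. By (3) we may assume $|\tau|\le\epsilon\ell_f$. At bandwidth $\ell$, minimize $|S_\ell|$ within $\epsilon\ell$ of the previous estimate. If the previous error is at most $\epsilon\ell$, as it is initially, then (4) bounds the new error by
$$C\{\Delta_\ell+(b^\gamma+\eta)\ell^\beta\}.$$

Call the stage a failure if its error exceeds $\epsilon\ell/2$. Since $\beta>1$ and $b^\gamma+\eta$ is small, a first failure at $\ell$ has probability at most $C(M\ell^{2r+1})^{-2}$. The final error is then $O(\ell)$, because the later moves sum geometrically. Failures therefore add at most $CM^{-2}\ell_f^{-4r}$ to the squared risk. The total is at most
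$$C\big\{(M\ell_f^{2r-1})^{-1}+(b^{2\gamma}+M^{-1})\ell_f^{2\beta}+M^{-2}\big\}.$$
For $r<1/2$, take $\ell_f\asymp M^{-1/(2r+1)}$ to obtain the rate in (a). For $r>1/2$, take $\ell_f\asymp h$ and use (6) to obtain $(Mh^{2r-1})^{-1/2}$.

For $r=1/2$, choose $\psi$ supported in $(1,2)$ and stop at $\ell_f\asymp M^{-0.4}$. Failures add $O(M^{-1.2})$. Within $\epsilon\ell_f$ of the last estimate, minimize the absolute average of $S_\ell$ over the bandwidths in $[\ell_f,M^{-0.3}]$. The slope, bias, variance and oscillation bounds are those of the critical case in Section 3.2. They give the rate $(M\log M)^{-1/2}$.

### 3.5 Estimating equations from zeros

**A nonreal zero.** By Section 2.2, $F$ has a zero $z_0$ with $\Re z_0>0$. Let $k$ be its multiplicity and put $s(t)=Q^{(k-1)}(z_0/t)$. Since $F(Az)$ is an exact factor of $Q$, we have $s(A)=0$ for every latent law. The braces in (7) equal $c_0z^{-r}+O(b)$, so $|s'(A)|\ge c$. Also $s''$ is bounded. Hence $|s(t)|\ge c|t-A|$ on a fixed neighborhood of $A$.

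Minimize the modulus of $b^{-r}\mathbb P[(-V)^{k-1}e^{-z_0V/t}]$ over a small fixed interval around $\hat A$. The kernels decay exponentially in $V\ge-1$, so (5) applies with $m\asymp1$. Together with (4) and (8), this gives the rate $M^{-1/2}$.

**A real zero.** Write $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$, and let $W_\pm$ be the leading endpoint coefficients of $g$. Uniformly over the class, as $\xi\to\infty$,
$$\hat g(\xi)=\Gamma(r_-)W_-e^{-i\xi L}(i\xi)^{-r_-}+\Gamma(r_+)W_+e^{-i\xi U}(-i\xi)^{-r_+}+o(\xi^{-r}).\tag{9}$$
To see this, localize at each endpoint and subtract from the weight its Taylor polynomial of degree $\gamma-1$. What remains of $g$ has $\gamma$ integrable derivatives and contributes $O(\xi^{-\gamma})$. A smoothly cut off power $x_+^{\alpha-1}$ has transform $\Gamma(\alpha)(i\xi)^{-\alpha}$ plus a rapidly decreasing term [13, Section 2.8].

Let $i\zeta$, with $\zeta>0$, be a simple zero of $F$, and put $s(t)=b^{-r}\mathbb Ee^{-i\zeta V/t}$. Then $s(A)=0$. If $r_-\ne r_+$, formula (9) gives, for $t$ near $A$,
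$$|s(t)|=b^{-r}\,|\hat g(\zeta/(bt))|\,|F(i\zeta A/t)|\ge c|t-A|.$$

For uniform noise and equal powers, use the vector formed from $\zeta=2\pi$ and $\zeta=4\pi$. The two leading terms in (9) have moduli proportional to $|W_-+W_+e^{i\pi r}\varsigma^j|$, $j=1,2$, for some $|\varsigma|=1$. They vanish together only if $\varsigma=1$ and $r$ is an odd integer. For every other $r$, compactness gives the same lower bound on $|s(t)|$.

Minimize the empirical version of $|s|$ over $|t-\hat A|\le2C_0b^\gamma$. If $\eta\le C_0b^\gamma$, this interval contains $A$ and lies in a deterministic interval of length $O(b)$. Since $|V|\le C/b$, inequality (5) applies with $m\asymp b^{-r}$. If $\eta>C_0b^\gamma$, the error is at most $4\eta$. The squared risk is therefore $O((Nb^{2r})^{-1})$.

Choosing the estimator with the smaller risk bound proves all upper bounds in Theorem 2.1.

## 4 Matching lower bounds from latent echoes

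We change the noise scale and cancel most of the effect by changing the latent weight. Two discrepancies remain. One comes from the part of each latent endpoint within depth $h$, and the other from fading out the echo.

### 4.1 Alternatives without an echo

Choose $a_0$ in the middle third of the bracket so that $J=1/(2a_0b)$ is an integer. We compare $a_0$ with $\lambda a_0$, where $\lambda=1+D$ and $D>0$ is small. After replacing $Y$ by $JY+1/2$, the two noise densities are $f$ and
$$f_\lambda(x)=\lambda^{-1}f((x+D/2)/\lambda).$$

The reference latent law is the beta law with parameters $r_-,r_+$. In the odd case of (d) we use instead the density proportional to $\sin^{r-1}(\pi x)$ on $[0,1]$. Both have smooth weights that satisfy the class constraints strictly when $B$ is large.

From now on $g$ denotes the reference transported to $[0,J]$, and $p=g*f_\lambda$. At an end with power $\alpha\in\{r_-,r_+\}$, and at depth $x\le0.9J$ in the respective supports,
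$$g\asymp J^{-\alpha}x^{\alpha-1},\qquad |g^{(j)}|\le C_jx^{-j}g,\qquad p\asymp J^{-\alpha}\min(x^\alpha,x^{\alpha-1}).\tag{10}$$
Let $H^2$ denote squared Hellinger distance. By the two-point bound, the mean absolute risk is at least $cD$ whenever some admissible $\tilde g$ makes $NH^2(\tilde g*f,p)$ smaller than a suitable constant. Let $\Psi_k(D)$ equal $D^k$, $D^2\log(e/D)$ or $D^2$ according as $k<2$, $k=2$ or $k>2$.

**A fixed latent law.** Let $r<4$ and put $p_t=g*f_{1+t}$ for $0\le t\le D$. Integration by parts expresses $\partial_tp_t$ as an integral of translates of $g$ against the measure $d[(z-\frac12)f(z)]$. This measure has atoms at $0$ and $1$ and a bounded density between them. It annihilates affine functions, because $\mathbb EZ=0$. Hence at depth $x$ from the nearer frontier,
$$|\partial_tp_t|\le CJ^{-\alpha}\begin{cases}x^{\alpha-1}+(x-1-t)^{\alpha-1}\mathbf 1_{\{x>1+t\}},&x\le3,\\ x^{\alpha-3},&x>3.\end{cases}\tag{11}$$

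Within depth $2D$, bound the Hellinger integrand by the sum of the densities. Elsewhere integrate (11) in $t$, square, and divide by $p$. Each end contributes at most
$$CJ^{-\alpha}\Big\{D^{\alpha+1}+D^2\int_D^3x^{\alpha-2}\,dx+D^2\int_0^3(x+D)^{2\alpha-2}\,dx+D^2\int_3^Jx^{\alpha-5}\,dx\Big\}.$$
Since $\alpha\ge r$ and $r<4$, this is $O(b^r\Psi_{r+1}(D))$. This proves the lower bound in (a) for known support. It also gives the lower bound $cM^{-1/2}$ for $1<r<4$ in both support models.

**Fixed frontiers.** Let the support be unknown and $r\le1$. When the noise is $f_{1+t}$, stretch $g$ affinely to $[-(D-t)/2,\,J+(D-t)/2]$. Both frontiers then stay fixed, and the stretch has relative $t$-derivative $O(1/J)$ at fixed latent depth.

Differentiating (2) at fixed depth gives the first line of (11) with $x^\alpha$ in place of $x^{\alpha-1}$. By (10), the second line holds with $x^{\alpha-2}$ in place of $x^{\alpha-3}$. The frontier and the range $x>3$ now cost $O(b^rD^2)$, and the cusp term is unchanged. Thus $H^2\le Cb^r\Psi_{2r+1}(D)$. This proves the lower bound in (a) for unknown support, and gives $cM^{-1/2}$ for $1/2<r\le1$.

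If $M<b^{-2\gamma}$, then $h=1$ and all the rates in (b)–(d) have order $M^{-1/2}$. It remains to treat $\nu>2$ and $M\ge b^{-2\gamma}$. In particular, $r>1/2$ from here on.

### 4.2 The echo of a local discrepancy

Write $\langle\xi\rangle=1+|\xi|$. Fix a smooth cutoff $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$.

**Lemma 4.1.** *Suppose all zeros of $\varphi$ are real and simple. Let $0<h\le1$ and $T\ge7$. Let $\rho$ be real, smooth and supported in $[0,4]$, with*
$$|\hat\rho(\xi)|\le\langle\xi\rangle^{-r}\langle h\xi\rangle^{-\gamma-2}.$$
*There is a real smooth $\omega$ supported in $[\inf\operatorname{supp}\rho,\,2T]$ such that $\omega=\rho'$ on $[0,\delta]$, the function $\omega*f-\rho$ is supported in $[7,2T+1]$, and*
$$|\omega^{(j)}(x)|\le Ch^{r-2-\gamma}(1+x)^{r-1}\qquad(0\le j\le\gamma),\tag{12}$$
$$\int|\omega*f-\rho|^2(1+x)^{1-r}\,dx\le C(h^{2r-1}+T^{-r}).\tag{13}$$

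*Proof.* The distributional derivative of $f$ is $\delta_0-\mu$, where $\mu=\delta_1-v'$ is a finite measure on $[\delta,1]$ and $\delta_0,\delta_1$ are point masses. The locally finite sum
$$\omega_0=\sum_{n\ge0}\mu^{*n}*\rho'$$
solves $\omega_0*f=\rho$. It vanishes to the left of $\operatorname{supp}\rho$ and equals $\rho'$ on $[0,\delta]$. Fourier inversion gives
$$\|\rho^{(j)}\|_\infty\le Ch^{r-2-\gamma}\qquad(0\le j\le\gamma+1),\tag{14}$$
so $\omega_0$ satisfies (12) on $[0,7]$.

The function $\omega_0$ grows at most exponentially, and its Laplace transform is $\hat\rho(-iz)/F(z)$. For $x>4$, close the inversion contour to the left along the circles $|z|=(2j+1)\pi$. On these arcs $1/F=O(|z|)$ and $e^{zx}\hat\rho(-iz)=O(|z|^{-3})$. The residue theorem gives
$$\omega_0(x)=\sum_\zeta c_\zeta e^{i\zeta x},\qquad c_\zeta=\frac{\hat\rho(\zeta)}{F'(i\zeta)},\qquad |c_\zeta|\le C|\zeta|^{1-r}\langle h\zeta\rangle^{-\gamma-2}.$$
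Here $i\zeta$ runs over the zeros of $F$. The numbers $\zeta$ are real, symmetric about zero, uniformly separated and bounded away from zero.

Fade out each frequency at its own depth. Put
$$T_\zeta=\begin{cases}T,&r\ge1,\\ \min\{T,\ 7+1/(h|\zeta|)\},&r<1,\end{cases}
\qquad \omega(x)=\omega_0(x)-\sum_\zeta c_\zeta\{1-\chi(x/T_\zeta)\}e^{i\zeta x}.$$
Then $\omega=\omega_0$ for $x\le7$, and $\omega=\sum_\zeta c_\zeta\chi(x/T_\zeta)e^{i\zeta x}$ for $x>4$.

If $r\ge1$, the bound (12) follows from $\sum|c_\zeta||\zeta|^\gamma\le Ch^{r-2-\gamma}$. If $r<1$, then $1\le CT_\zeta^{1-r}(1+x)^{r-1}$ wherever the term indexed by $\zeta$ is nonzero. Splitting the sum at $|\zeta|=1/h$ gives $\sum|c_\zeta||\zeta|^\gamma T_\zeta^{1-r}\le Ch^{r-2-\gamma}$, which again proves (12).

Because $F(i\zeta)=0$,
$$\omega*f(x)-\rho(x)=\sum_\zeta c_\zeta e^{i\zeta x}k_\zeta(x),$$
where
$$k_\zeta(x)=\int\Big\{\chi\Big(\frac{x-y}{T_\zeta}\Big)-\chi\Big(\frac{x}{T_\zeta}\Big)\Big\}f(y)e^{-i\zeta y}\,dy.$$
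The function $k_\zeta$ is supported in $[T_\zeta,2T_\zeta+1]$. The factor multiplying $e^{-i\zeta y}$ has total variation $O(1/T_\zeta)$ in $y$, and so do its first two $x$-derivatives. Hence $|k_\zeta^{(j)}|\le C/(|\zeta|T_\zeta)$ for $j\le2$.

It follows that $c_\zeta k_\zeta(x)(1+x)^{(1-r)/2}$ and its first two derivatives have $L^2$ norms at most $Cn_\zeta$, where $n_\zeta=|\zeta|^{-r}T_\zeta^{-r/2}$. Two integrations by parts bound each cross term in (13) by $Cn_\zeta n_{\zeta'}\langle\zeta-\zeta'\rangle^{-2}$. The frequencies are separated, so the integral is at most
$$C\sum_\zeta|\zeta|^{-2r}T_\zeta^{-r}.$$
For $r\ge1$ this is $O(T^{-r})$. For $1/2<r<1$ it is at most
$$CT^{-r}+C\sum_\zeta|\zeta|^{-2r}\min(1,h|\zeta|)^r\le C(T^{-r}+h^{2r-1}).\qquad\square$$

### 4.3 The comparison with an echo

Assume $D\le\epsilon_0b^\gamma h^\beta$ for a small constant $\epsilon_0$. In particular $D\le\min(h,\delta/2)$. We write estimates at the left end, with power $\alpha$. They use only $\alpha\ge r$, so they apply at the right end after reflection.

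**Localizing the discrepancy.** Put
$$g_-^0=g\,\chi(x/h),\qquad g_-^1=g\,\{\chi(x)-\chi(x/h)\},$$
and define $g_+^0,g_+^1$ in the same way at the right end. The remainder $g_m$ of $g$ is smooth and supported in $[1,J-1]$.

For known support let $\mathcal T_\pm$ be the identity. For unknown support let $\mathcal T_\pm$ translate by $\pm D/2$ and divide by $\lambda$. In both cases $\sigma_\pm=f_\lambda-\mathcal T_\pm f$ satisfies $\|\sigma_\pm\|_1\le CD$. For unknown support, $\sigma_\pm$ also vanishes within distance $\delta$ of the corresponding end of $\operatorname{supp}f_\lambda$.

Fix a large integer $K$, and let $F_\lambda$ be the Laplace transform of $f_\lambda$. Let $1+\sum_{j=1}^Kd_jz^j$ be the Taylor polynomial of $F_\lambda/F$ at zero, so that $d_j=O(D)$. Define
$$\bar g=\sum_\pm\big\{\mathcal T_\pm(g_\pm^0+g_\pm^1)+\theta_\pm\big\}+g_m+\sum_{j=1}^Kd_jg_m^{(j)}.$$
Here $\theta_\pm$ is a multiple of a fixed smooth bump at depths between $2$ and $3$, chosen to restore the mass removed by $\mathcal T_\pm$. Its coefficient is $O(DJ^{-\alpha})$. Then $\int\bar g=1$, and
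$$p-\bar g*f=\sum_\pm(\rho_\pm^0+\rho_\pm^1)+\rho_m,\qquad \rho_\pm^i=g_\pm^i*\sigma_\pm.\tag{15}$$

Apart from the two bumps, $\rho_m$ is the convolution of $g_m$ with $f_\lambda-f-\sum_j d_jf^{(j)}$. This distribution has size $O(D)$ and annihilates polynomials of degree at most $K$. Taylor's formula and (10) give
$$|\rho_m^{(j)}(x)|\le C_jDJ^{-\alpha}(1+x)^{\alpha-K-2}\qquad(x\le0.8J).\tag{16}$$
Also $\rho_m=0$ for $x\le1/2$.

**The part left visible.** Young's inequality gives
$$\|\rho_-^0\|_2^2\le CD^2\|g_-^0\|_2^2\le CD^2J^{-2\alpha}h^{2\alpha-1}.\tag{17}$$
For unknown support, $p\ge cJ^{-\alpha}$ on the support of $\rho_-^0$, so (17) can be used directly.

For known support we have $\alpha>1$, and $|\rho_-^0|\le CDJ^{-\alpha}x^{\alpha-1}$ at depth $x$ from the frontier of $p$. Use this bound for $x\le h$. On the rest of the support of $\rho^0_-$, use (17) and $p\ge cJ^{-\alpha}h^\alpha$. In both models we obtain
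$$\int(\rho_\pm^0)^2/p\le CD^2b^rh^{\nu-2}.\tag{18}$$

**The part cancelled by the echo.** A smooth dyadic piece of $g_-^1$ at depth of order $t\in[h,1]$ has transform bounded by $C_kJ^{-\alpha}t^\alpha\langle t\xi\rangle^{-k}$, for every $k$. Summing over the pieces gives
$$|\hat\rho_-^1(\xi)|\le CDJ^{-\alpha}\langle\xi\rangle^{-r}\langle h\xi\rangle^{-\gamma-2}.$$
The function $\rho_-^1$ is smooth and supported in $[h/2,4]$. For unknown support it also vanishes on $x\le\delta/2$.

Cut $\rho_m$ by a smooth partition of unity at unit scale, and assign each piece to its nearer end. A left piece lies in some $[n,n+4]$ with $0\le n\le J/2$. By (16), its translate satisfies the hypothesis of Lemma 4.1 up to the factor $CDJ^{-\alpha}(1+n)^{\alpha-K-2}$.

Now assume that all zeros are real and simple. Apply the lemma with $T=J/10$ to $\rho^1_-$ and to every left piece, and let $\omega_-$ be the sum of the echoes. Translation by $n$ changes the weights in (12) and (13) by at most $(1+n)^{|r-1|}$, so the bounds are summable when $K$ is large. Thus $\omega_-$ is supported in $(0,0.7J]$ and
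$$|\omega_-^{(j)}(x)|\le CDJ^{-\alpha}h^{r-2-\gamma}(1+x)^{r-1}\qquad(0\le j\le\gamma).\tag{19}$$

The errors in (13) are supported in $[7,0.8J]$, where $1/p\le CJ^\alpha(1+x)^{1-r}$. Construct $\omega_+$ by reflection and put $\tilde g=\bar g+\omega_-+\omega_+$. Combining (13), (15) and (18), and using $2r-1\ge\nu-2$, gives
$$\int\frac{(\tilde g*f-p)^2}{p}\le CD^2b^r\,(h^{\nu-2}+b^r).\tag{20}$$

**Admissibility.** Let $g^\circ=g$ for known support. For unknown support let $g^\circ$ be the affine stretch of $g$ to $[-D/2,J+D/2]$.

The ratio $\mathcal T_\pm g/g^\circ$ is $1+O(D)$ in $C^\gamma$ within depth $3$ of the corresponding end, since the endpoint powers cancel. The same holds for $g/g^\circ$ on $[1,J-1]$. The shifted cutoffs sum to $1+O(D)$ in $C^\gamma$, and (10) bounds the remaining terms of $\bar g$. Hence $\|\bar g/g^\circ-1\|_{C^\gamma}\le CD$.

On $x\ge\delta/2$, formulas (10) and (19) bound $\omega_-/g^\circ$ in $C^\gamma$ by $CDh^{r-2-\gamma}\le CDh^{-\beta}$. For unknown support, $\omega_-$ vanishes on $x<\delta/2$. For known support it equals $(g_-^1)'*\sigma_-$ there. In that case it vanishes for $x\le h/2$, and since $\alpha>1$,
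$$|\omega_-^{(j)}(x)|\le CDJ^{-\alpha}x^{\alpha-1}h^{-1-j}.$$
Its ratio to $g$ is therefore $O(Dh^{-1-\gamma})$ in $C^\gamma$. In both models,
$$\|\tilde g/g^\circ-1\|_{C^\gamma}\le CDh^{-\beta}\le C\epsilon_0b^\gamma.\tag{21}$$

Returning to the original length unit multiplies derivatives of order at most $\gamma$ by at most $Cb^{-\gamma}$. The weight thus changes by $O(\epsilon_0)$ in $C^\gamma$. By Cauchy–Schwarz, $|\int\tilde g-1|^2$ is at most the left side of (20). Normalizing $\tilde g$ therefore preserves (20) up to a constant. For small $\epsilon_0$, the normalized density is positive and belongs to the class.

**Conclusion.** Take $D=\epsilon_0(Mh^{\nu-2}+Nb^{2r})^{-1/2}$, which is allowed by (6). Then (20) gives $NH^2\le C\epsilon_0^2$. This proves the lower bound in (c), for equal or unequal powers, and hence in (d) when $r$ is not an odd integer.

For (b), replace $h$ by $1$, omit the echo, and take $D=\epsilon_0M^{-1/2}\le\epsilon_0b^\gamma$. The density $\bar g$ is admissible and $\rho^1_\pm=0$. Formulas (16) and (18) give $H^2\le CD^2b^r$, as required.

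### 4.4 Equal odd powers

Let the noise be uniform and let $r_-=r_+=r$ be an odd integer. In this case the echoes from the two ends can be joined without fading.

On $[0,J]$, the reference $g\propto\sin^{r-1}(\pi x/J)$ is a trigonometric polynomial of period $J$ and degree $(r-1)/2<J$. Hence $\sum_{n\in\mathbb Z}g(x-n)=1$ almost everywhere, and the same holds for $p$. It also holds for $\bar g*f$, because $f=\mathbf 1_{[0,1]}$. So the discrepancy (15) has zero periodization.

Let $\rho^*=\rho_-^1+\rho_m+\rho_+^1$, and put $\Pi(x)=\sum_n\rho^*(x-n)$. Then $-\Pi$ is the periodization of $\rho_-^0+\rho_+^0$, so (17) gives
$$\int_0^1\Pi^2\le CD^2J^{-2r}h^{2r-1}.$$
Choose a translate $\theta$ of a fixed smooth bump, located near $J/2$, with $\sum_n\theta(x-n)=1$. The function $\rho=\rho^*-\theta\Pi$ has zero periodization. Therefore
$$\omega(x)=\sum_{n\ge0}\rho'(x-n)=-\sum_{n\ge1}\rho'(x+n)$$
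is compactly supported and satisfies $\omega*f=\rho$.

By (14) and (16), $|\omega^{(j)}|\le CDJ^{-r}h^{r-2-\gamma}$ for $j\le\gamma$. This implies the bound (19), since $r\ge1$. The two series show that within depth $\delta/2$ of either end, $\omega$ has the same form as $\omega_\pm$ in Section 4.3. Hence $\tilde g=\bar g+\omega$ satisfies (21). It has mass one, since $\int\rho=0$.

The remaining discrepancy is
$$p-\tilde g*f=\rho_-^0+\rho_+^0+\theta\Pi.$$
On the support of $\theta$ we have $p\ge cJ^{-1}\ge cJ^{-r}$. Together with (18), this gives $H^2\le CD^2b^rh^{\nu-2}$. Taking $D=\epsilon_0(Mh^{\nu-2})^{-1/2}$ completes the proof of Theorem 2.1.

Finally, the noise class of Theorem 2.3 contains $u=0$. Its lower bounds therefore follow from Theorem 2.1, except when $r\ge4$ and $M<b^{-2\gamma}$. In that range the required bound is $cM^{-1/2}$, which is [1, Theorem 3.1] applied to the beta reference density. The upper bounds were proved in Section 3.2, so Theorem 2.3 follows.
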